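# The Round Complexity of Random Polling for Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random polling models packet loss and partial participation: in each round, each of $N$ agents reaches the coordinator independently with probability $p$. We ask how many rounds are then needed to minimize, to accuracy $\varepsilon\le 1/16$, the average of $N$ convex $1$-Lipschitz functions on the unit ball of $\mathbb R^n$. The coordinator broadcasts one point per round, a packet holds one function value and one subgradient, and only communication is counted. For $\varepsilon\le 1/\sqrt{\max\{N,n\}}$ the answer is, up to two logarithmic factors,
$$n+\frac1p\min\Big\{n,\;1+\frac{\sqrt n}{N\varepsilon}\Big\}.$$
Thus, once $N\ge\sqrt n/\varepsilon$, packet loss adds to the lossless complexity instead of multiplying it. The main tool is a variance-reduced cutting-plane method that needs $\tilde O(N+\sqrt n/\varepsilon)$ uniformly sampled subgradients. A second method needs $O(n\log(1/\varepsilon)/p)$ rounds for every $N$, which is optimal up to a constant when $\varepsilon\le(Nn)^{-2}$. Both upper bounds extend to convex resource allocation with $n$ coupling constraints, bounded data and bounded multipliers.

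## I. Introduction

Federated learning and the coordination of large populations of devices lead to two standard problems. The first is *consensus optimization*,
$$F^*=\min_{y\in X}F(y),\qquad F=\frac1N\sum_{i=1}^Nf_i,\tag{1}$$
where $X\subset\mathbb R^n$ and only agent $i$ knows $f_i$. The second is *resource allocation*,
$$h^*=\min_{x_i\in X_i}\ \frac1N\sum_{i=1}^Nh_i(x_i)\quad\text{s.t.}\quad\frac1N\sum_{i=1}^NA_ix_i=b\in\mathbb R^n,\tag{2}$$
whose Lagrangian dual has the form (1).

In both settings the coordinator rarely hears from every agent. Du, Zhou, Zhu and Rikos [1] therefore proposed Flexible ALADIN, a version of ALADIN [2] in which an agent is active with probability $p$ and the coordinator reuses old information about the others. For smooth strongly convex costs they state a contraction factor $1-p+p/(1+\delta)$ with a problem-dependent $\delta>0$. This amounts to slowing the lossless method by a factor $1/p$. For non-smooth costs they give a convergence criterion involving the iterates, but no complexity bound.

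This leaves open what random polling must cost, and whether stored information can make the cost smaller than a factor $1/p$. We answer both questions for non-smooth convex problems with first-order packets.

### A. Related Work

Randomized splitting methods converge almost surely under random activation and packet loss [3], [4]. The linear rates in [1], [4], and the recent global theory of ALADIN with Hessian updates [5], assume smoothness and strong convexity.

For non-smooth costs there are two classical choices [6]. The stochastic subgradient method uses $O(\varepsilon^{-2})$ sampled subgradients. A cutting-plane method uses $O(Nn\log(1/\varepsilon))$ and waits for all agents at each step. Asynchronous bundle methods [7] avoid this wait by keeping a separate model of each agent.

Dong et al. [8] improve the cutting-plane count when each $f_i$ depends on few coordinates. Their method chooses which agent to query, and its bound is $\tilde O(Nn)$ for (1). With proximal oracles, $\tilde O(N+\sqrt N/\varepsilon)$ calls suffice, which is optimal in high dimension for small $\varepsilon$ [9]. For (2), the recent method of [10] starts with a stochastic dual subgradient stage, which has the $\varepsilon^{-2}$ rate.

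Our proofs use several known ideas:

- control variates and componentwise lower models [11], [12];
- exponential weights with a surrogate loss [13], [14];
- a Gaussian factor that limits the influence of one sample, as in private optimization [15];
- rare switching [16], accuracy certificates [17] and annealing [18].

The hard functions in our lower bound are classical [6], [19]. We adapt them by choosing how many agents hold a copy.

### B. Contributions

Section II introduces two algorithms, and Section III proves upper and lower bounds. Table I compares them with the classical bounds. Put
$$P=\min\Big\{\frac1{\varepsilon^2},\;N+\frac{\sqrt n}{\varepsilon},\;Nn\Big\},\qquad R=\min\Big\{n,\frac1{\varepsilon^2}\Big\}+\frac{P}{pN}.\tag{3}$$

**Table I. Rounds needed for Problem (1)**

| Method | Rounds |
|---|---|
| Stochastic subgradient | $O\big((1+\frac1{pN})\varepsilon^{-2}\big)$ |
| Cutting planes, waiting for all agents | $O\big(\frac np\log\frac1\varepsilon\log(2N)\big)$ |
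| **Theorem 1** | $\tilde O\big(n+\frac1p+\frac{\sqrt n}{pN\varepsilon}\big)$ |
| **Theorem 2** | $O\big(\frac np\log\frac1\varepsilon\big)$ |
| **Theorem 3**, every method | $\Omega(R)$ |

The bounds match up to logarithms, except in the corner where both $n<\varepsilon^{-2}<N$ and $pN>1$. That corner remains open.

To our knowledge, the middle term $N+\sqrt n/\varepsilon$ of $P$ is new even for serial finite-sum optimization. For $n<N$ it is smaller than the proximal bound of [9], although only subgradients are used.

The gain in rounds can be polynomial. Take $\varepsilon=n^{-2}$, $N=n^3$ and $p=1/n$. The two classical bounds are then of order $n^4$ and $n^2$, ignoring logarithms. Theorem 1 gives $\tilde O(n)$, and even a lossless network needs $\Omega(n)$.

**Notation:** Norms are Euclidean, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $(\cdot)^+$ is an updated value. Throughout, $0<\varepsilon\le1/16$ and $L=\log(Nn/\varepsilon)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a factor $O(L^2)$.

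## II. Flexible Cutting-Plane Methods

**Assumption 1.** $X$ is the unit ball of $\mathbb R^n$. Each $f_i$ is convex, $|f_i|\le1$ on $X$, and agent $i$ can supply a subgradient of norm at most $1$ at every point of $X$.

Convex Lipschitz costs on a ball take this form after scaling and subtracting $f_i(0)$.

In round $k$ the coordinator broadcasts a point $y\in X$. Each agent belongs to the active set $\mathcal C^k$ with probability $p\in(0,1]$, independently of the other agents and of the past. An active agent returns its value and a subgradient $g_i$ at $y$, that is, the *cut*
$$x\mapsto f_i(y)+g_i^\top(x-y).$$
Computation at the coordinator is unrestricted. In particular, our algorithms use exact means and covariances of log-concave densities.

Let $\ell_i$ be the maximum of the constant $-1$ and all cuts received from agent $i$. Define
$$\ell=\frac1N\sum_i\ell_i,\qquad \ell^*=\min_X\ell,\qquad\Delta=F^*-\ell^*.$$
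The model $\ell$ is convex and $1$-Lipschitz, lies below $F$, and increases over time. Hence $0\le\Delta\le2$.

By the minimax theorem, the coordinator can choose for each $i$ a convex combination $a_i$ of the affine pieces of $\ell_i$ such that
$$\bar a=\frac1N\sum_ia_i\quad\text{satisfies}\quad\min_X\bar a=\ell^*.\tag{4}$$

Algorithm 1 turns the packets of a round into $|\mathcal C^k|$ independent *samples* as follows. Suppose $r$ distinct agents have been sampled so far in this round. With probability $r/N$, repeat one of them, chosen uniformly. Otherwise, take a uniformly chosen unused member of $\mathcal C^k$. Given its size, $\mathcal C^k$ is a uniform subset. So each sampled index is uniform on $\{1,\dots,N\}$, conditionally on that size and on all earlier samples. When the samples of a round run out, the coordinator broadcasts again.

---

**Algorithm 1: Lazy variance-reduced cutting planes**

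**Initialization:** Let $C_0$ be a large absolute constant. Set
$$\sigma=10^{-3},\quad Q=\lceil C_0(N+\sqrt n/\varepsilon)L\rceil,\quad\Lambda=2n\log Q,\quad\delta_j=2(15/16)^j,$$
and $\varphi(u)=u+|u|/2$. Let $J$ be the least index with $\delta_J\le\varepsilon/100$.

**For each epoch $j=0,\dots,J$:**

1. Choose $a_1,\dots,a_N$ as in (4), and keep them fixed during the epoch. Set $\eta=8\Lambda/(Q\delta_j)$, $W\equiv0$ and $t=0$.
2. While $t<Q$, run a *block*:
   - **Coordination.** Compute the mean $y$ and covariance $\Sigma$ of the density on $X$ proportional to $\exp(-\frac n2\|x\|^2-W(x))$. Set $v=0$.
   - **Polling.** Increase $t$, set $y_t=y$, and draw a sample: an agent $i_t$ with its cut $c_t$ at $y$. Add the slope of $\hat c_t=c_t-a_{i_t}+\bar a$ to $v$. Repeat until $\eta\|v\|_\Sigma\ge\sigma$ or $t=Q$. Skip the remaining samples of the current round.
   - **Update.** Set $W^+(x)=W(x)+\varphi\big(\eta v^\top(x-y)\big)$.

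**Output:** the average of $y_1,\dots,y_Q$ in the last epoch.

---

The function $\varphi$ acts as a soft cut. It reduces the mass of the density, yet it amounts only to reweighting the samples by factors in $[1/2,3/2]$. Such reweighting is harmless because the residuals $f_i-a_i$ are nonnegative.

Algorithm 2 is meant for high accuracy. A *stage* consists of broadcasting one point for $\lceil3/p\rceil$ rounds, which updates $\ell$ to $\ell^+$.

---

**Algorithm 2: Cutting planes with adaptive temperature**

**Initialization:** Set $\tau=1$, $\gamma=1/600$ and $\tau_*=c_0\varepsilon^2$, where $c_0$ is a small absolute constant.

1. **While $\tau>\tau_*$:** Run a stage at the mean $y$ of the density on $X$ proportional to $\exp(-n\ell/\tau)$. If $\ell^+(y)\ge\ell(y)+12\tau$, call the stage a *success* and set $\tau^+=\tau e^{\gamma/n}$. Otherwise set $\tau^+=\tau e^{-\gamma/n}$.
2. Record $z=\ell^*$. Run $\lceil60e\,n\log(8/\varepsilon)\rceil$ further stages, each at the centroid of the current set $K=\{x\in X:\ell(x)\le z+\varepsilon/2\}$. If $K$ has zero volume, stop and output $0$.

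**Output:** the point of a uniformly chosen stage of Step 2.

---

## III. Complexity Theory of Random Polling

### A. Additive Cost of Packet Loss

**Theorem 1.** *Under Assumption 1 and independent polling, with probability at least $0.9$ Algorithm 1 stops within*
$$C\Big(n+\frac1p+\frac{\sqrt n}{pN\varepsilon}\Big)L\log\frac1\varepsilon$$
*rounds and returns $y$ with $F(y)-\ell^*\le\varepsilon$. It draws $O\big((N+\sqrt n/\varepsilon)L\log(1/\varepsilon)\big)$ samples.*

*Proof.* See Appendix I. ∎

Since $\ell^*\le F^*$, both the point $y$ and the lower model are $\varepsilon$-accurate.

### B. Linear Convergence Independent of the Number of Agents

The next result allows unequal, correlated and history-dependent losses.

**Theorem 2.** *Let Assumption 1 hold. Suppose only that $\mathbb P(i\in\mathcal C^k\mid\text{past})\ge p$ for all $i$ and $k$. With probability at least $0.9$, Algorithm 2 stops within $Cn\log(1/\varepsilon)/p$ rounds and returns $y$ with $F(y)-\ell^*\le\varepsilon$.*

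*Proof.* See Appendix II. ∎

### C. Matching Lower Bounds

Let $T^*$ be the least $T$ for which some randomized $T$-round method in the model of Section II achieves $F(y)-F^*\le\varepsilon$ with probability at least $0.9$. This must hold for all costs and subgradient choices satisfying Assumption 1. Recall $P$ and $R$ from (3).

**Theorem 3.** *Under independent polling:*

*(a) $T^*\ge cR$ for all $N,n,p,\varepsilon$. The bound $T^*\ge cP/(pN)$ holds even if each agent may be queried at its own point.*

*(b) $T^*\le CRL^2$, unless both $n<\varepsilon^{-2}<N$ and $pN>1$.*

*(c) If $\varepsilon\le(Nn)^{-2}$, then $T^*=\Theta(n\log(1/\varepsilon)/p)$.*

*Proof.* See Appendix III. ∎

If $\varepsilon\le1/\sqrt{\max\{N,n\}}$, then $N+\sqrt n/\varepsilon\le2\varepsilon^{-2}$, and $R$ has the order stated in the abstract. There are then three regimes, up to logarithms:

| Number of agents | Optimal number of rounds |
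|---|---|
| $N\varepsilon\ge\sqrt n$ | $n+1/p$ |
| $1/\sqrt n\le N\varepsilon\le\sqrt n$ | $n+\sqrt n/(pN\varepsilon)$ |
| $N\varepsilon\le1/\sqrt n$ | $n/p$ |

### D. Resource Allocation

**Corollary 1.** *In (2), let each $X_i$ be compact and convex and each $h_i$ continuous and convex, with $|h_i(x)|+\|A_ix-b\|\le1$ on $X_i$. Let (2) be feasible and have a Lagrange multiplier of norm at most $1/2$. Suppose an active agent answers a price $\lambda$ with a minimizer of $h_i(x)+\lambda^\top A_ix$ over $X_i$, together with its cost and resource use.*

*Then, under the polling assumptions and within the rounds of Theorem 1 or Theorem 2, the coordinator finds with probability at least $0.9$ points $x_i\in X_i$ such that*
$$\frac1N\sum_ih_i(x_i)\le h^*+\varepsilon,\qquad\Big\|\frac1N\sum_iA_ix_i-b\Big\|\le2\varepsilon.$$

*Proof.* See Appendix IV. ∎

The dimensions of the local variables do not enter these round bounds.

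## IV. Conclusion

For non-smooth convex consensus with broadcast first-order queries, we determined the round complexity of random polling up to logarithms, outside one corner of the parameter range. With many agents, stored cuts make the cost of packet loss additive. At very high accuracy the factor $1/p$ is necessary, but no factor $\log N$ has to be paid for stragglers.

Three questions remain open: the corner $n<\varepsilon^{-2}<N$ with $pN>1$, implementations with cheap coordination steps, and the corresponding law for the proximal and second-order packets of ALADIN.

## Appendix I: Proof of Theorem 1

We use three standard facts about log-concave densities.

- **(F1)** Every halfspace containing the mean has probability at least $1/e$ [20].
- **(F2)** An affine function $u$ with mean $0$ and standard deviation $s>0$ satisfies $\mathbb P(|u|>rs)\le e^{1-r}$ for $r\ge0$ [20].
- **(F3)** A density on a convex body proportional to $\exp(-\frac n2\|x\|^2-W(x))$, with $W$ convex, has covariance $\Sigma\preceq I/n$ [21].

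We have $\delta_j\ge\varepsilon/107$ for $j\le J$, and $\log Q\le\log C_0+O(L)$. A large enough $C_0$ therefore ensures, in every epoch,
$$\frac{3\eta}{\sqrt n}\le\sigma,\qquad Ne^{-Q/(3N)}\le\frac{\delta_j}{32}.\tag{5}$$

Fix an epoch and condition on the history before it. In Steps 1–4, $\ell^*$ and $\Delta$ denote the values at its start. Let $S$ be the number of blocks that reach the threshold $\sigma$.

**Step 1: Each block reduces the mass.** For a block $B$, let $\mu$ be its density and let $u_B(x)=\eta v^\top(x-y)$, with the final value of $v$. Under $\mu$, the function $u=u_B$ has mean $0$ and standard deviation $s=\eta\|v\|_\Sigma$.

Each $\hat c_t$ has slope of norm at most $3$. Since $W$ is convex, (F3) and (5) show that one sample changes $s$ by at most $\sigma$. Hence $s\le2\sigma$.

If $s>0$, then by (F2) the variable $|u|/s$ is stochastically dominated by one plus a standard exponential variable. Thus
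$$\mathbb E_\mu u^4\le65s^4,\qquad\mathbb E_\mu e^{3|u|}\le\frac{e^{3s}}{1-3s}\le1.02.$$
Hölder's inequality gives $\mathbb E_\mu|u|\ge s^3/(\mathbb E_\mu u^4)^{1/2}\ge s/9$. Now use $e^{-r}\le1-r+\frac12r^2e^{|r|}$, the bound $|\varphi(u)|\le\frac32|u|$, and Cauchy–Schwarz:
$$\mathbb E_\mu e^{-\varphi(u)}\le1-\frac s{18}+\frac98\sqrt{65\cdot1.02}\,s^2\le1-\frac s{36}.$$
This also holds for $s=0$. Put $\kappa=\sigma/36$. Multiplying over the blocks, the final $W$ satisfies
$$\int_Xe^{-n\|x\|^2/2-W(x)}\,dx\le e^{-\kappa S}\operatorname{vol}X.\tag{6}$$

**Step 2: A certificate.** By (5), $W$ is Lipschitz with constant $\frac92\eta Q\le\frac32\sigma\sqrt n\,Q$. Fix $x\in X$ and restrict the integral in (6) to $x+(X-x)/Q$. This gives
$$Q^{-n}\exp\big(-n/2-3\sigma\sqrt n-W(x)\big)\le e^{-\kappa S}.$$
Hence $W(x)\ge\kappa S-\Lambda$ on $X$.

Moreover, $W(x)$ is the maximum of $\sum_Bw_Bu_B(x)$ over $w_B\in[1/2,3/2]$. By the minimax theorem, a single choice of weights gives $\sum_Bw_Bu_B\ge\kappa S-\Lambda$ on all of $X$. Give each sample $t$ the weight $w_t$ of its block, and put
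$$Y_t=\hat c_t(y_t)-\ell^*=(f_{i_t}-a_{i_t})(y_t)+\big(\bar a(y_t)-\ell^*\big).$$
Both summands are nonnegative. Also $Y_t\le6$, because $a_i\ge-3$ on $X$ and $\bar a$ is $1$-Lipschitz. Since $u_B(x)=\eta\sum_{t\in B}(\hat c_t(x)-\hat c_t(y_t))$, we obtain
$$\sum_{t=1}^Qw_t\big(\hat c_t(x)-\ell^*\big)\ \ge\ \frac12\sum_{t=1}^QY_t+\frac{\kappa S-\Lambda}{\eta}\qquad\text{for all }x\in X.\tag{7}$$

The weights depend on the whole epoch, but they do not appear on the right side. The index $i_t$ is uniform given $y_t$, so
$$\mathbb EY_t=\Delta+\mathbb E[F(y_t)-F^*]\ge\Delta.\tag{8}$$

**Step 3: The lower bound improves.** The indices $i_t$ are independent and uniform. By the Chernoff bound and (5), with probability at least $1-\delta_j/32$ no agent is sampled more than $2Q/N$ times. On this event,
$$a_i'=a_i+\frac N{4Q}\sum_{t:\,i_t=i}w_t(c_t-a_i)$$
is a convex combination of $a_i$ and the new cuts of agent $i$, because the new cuts have total weight at most $3/4$. So $a_i'\le\ell_i^+$, the model at the end of the epoch.

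The average $\bar a'$ of the $a_i'$ satisfies
$$\bar a'-\ell^*=\Big(1-\frac{\sum_tw_t}{4Q}\Big)(\bar a-\ell^*)+\frac1{4Q}\sum_tw_t(\hat c_t-\ell^*).$$
The first term is nonnegative on $X$. By (7),
$$\Delta^+\le\Delta-\frac1{8Q}\sum_tY_t+\frac{\Lambda}{4\eta Q}.$$
Outside the event, this inequality holds after adding $1$ to the right side, since $\Delta^+\le\Delta$ and $Y_t\le6$. Using (8) and $\Lambda/(\eta Q)=\delta_j/8$, we get
$$\mathbb E\Delta^+\le\tfrac78\Delta+\tfrac1{16}\delta_j.\tag{9}$$

**Step 4: Primal error and number of blocks.** Let $y^*$ minimize $F$, and put
$$Y_t^*=(f_{i_t}-a_{i_t})(y^*)+\bar a(y^*)-\ell^*.$$
Then $Y_t^*\ge0$, $Y_t^*\ge\hat c_t(y^*)-\ell^*$ and $\mathbb EY_t^*=\Delta$. At $x=y^*$, the left side of (7) is therefore at most $\frac32\sum_tY_t^*$. Taking expectations and using (8) gives
$$\frac12\sum_t\mathbb E[F(y_t)-F^*]+\frac{\kappa}{\eta}\,\mathbb ES\le Q\Delta+\frac\Lambda\eta.\tag{10}$$

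**Step 5: Summing over epochs.** Let $\Delta_j$ be the gap at the start of epoch $j$. Since $\Delta_0\le2$, induction on (9) gives $\mathbb E\Delta_j\le\delta_j$. By (10), every epoch has $\mathbb ES\le9\Lambda/\kappa$. By (10) and convexity, the output $y$ and the final model satisfy
$$\mathbb E[F(y)-\ell^*]\le3\delta_J+\delta_J/4\le\varepsilon/30.\tag{11}$$

It remains to count rounds. Let $\beta=\lceil pN\rceil$. For integers $r\ge0$ we have $\min\{r,\beta\}\ge r-r(r-1)/(2\beta)$. Hence $\mathbb E\min\{|\mathcal C^k|,\beta\}\ge pN/2$.

A round uses all its samples unless it closes a block, in which case it uses at least one. An epoch has at most $S+1$ blocks. Summing over its rounds,
$$\sum_k\min\{|\mathcal C^k|,\beta\}\le Q+(S+1)(\beta-1)\le Q+(S+1)pN.$$
By Wald's identity, the expected number of rounds in the epoch is at most
$$\frac{2Q}{pN}+2\,\mathbb ES+2=O\Big(\Big(n+\frac1p+\frac{\sqrt n}{pN\varepsilon}\Big)L\Big).$$

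There are $J+1=O(\log(1/\varepsilon))$ epochs, each with $Q$ samples. By Markov's inequality, the total number of rounds exceeds $20$ times its expectation with probability at most $1/20$. By (11), the gap exceeds $\varepsilon$ with probability at most $1/30$. ∎

## Appendix II: Proof of Theorem 2

In a stage at $y$, each agent stays unheard with conditional probability at most $(1-p)^{\lceil3/p\rceil}\le e^{-3}$. An agent that is heard has $\ell_i^+(y)=f_i(y)$. All residuals $f_i-\ell_i$ are nonnegative, so
$$\mathbb E[F(y)-\ell^+(y)\mid\text{past}]\le e^{-3}\big(F(y)-\ell(y)\big).$$
Markov's inequality gives
$$\mathbb P\Big(F(y)-\ell^+(y)>\tfrac12\big(F(y)-\ell(y)\big)\,\Big|\,\text{past}\Big)\le2e^{-3}<0.1.\tag{12}$$

**Step 1: An energy function.** Let $\mu$ be the density proportional to $e^{-n\ell/\tau}$ on $X$. Put $\rho=\Delta/\tau$ and
$$V(\ell,\tau)=\log\Big(\frac1{\operatorname{vol}X}\int_Xe^{-n(\ell(x)-F^*)/\tau}dx\Big),\qquad\mathcal L=V+51n\log\tau.$$

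Let $Z(\tau)=\int_Xe^{-n(\ell-\ell^*)/\tau}$. For $\tau\le\tau'$, shrink $X$ by the factor $\tau/\tau'$ toward a minimizer of $\ell$. Convexity gives $Z(\tau)\ge(\tau/\tau')^nZ(\tau')$. Differentiating at $\tau'=\tau$ yields the familiar bound (compare [18])
$$\mathbb E_\mu\ell\le\ell^*+\tau.\tag{13}$$
Consequently,
$$-n\rho\le\frac{\partial V}{\partial\log\tau}=\frac n\tau\,\mathbb E_\mu[\ell-F^*]\le n-n\rho.\tag{14}$$

Next, shrink $X$ toward the same minimizer by the factor $\min\{1,\tau\}$. On the resulting set, $\ell\le\ell^*+2\tau$. Therefore
$$\mathcal L\ge n\rho-2n+52n\log\min\{1,\tau\}.\tag{15}$$
Initially $\mathcal L\le2n$.

**Step 2: The energy decreases.** Consider a success. By convexity, $\ell^+\ge\ell^*+12\tau$ on a halfspace containing $y$. By (13), $\mu(\ell>\ell^*+10\tau)\le0.1$. Together with (F1), this shows that $\ell^+-\ell\ge2\tau$ on a set of measure at least $1/e-0.1>1/4$. Hence
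$$V(\ell^+,\tau)\le V(\ell,\tau)-\tfrac15.$$

We bound the total change of $V$ in two ways, using (14) and $e^{\gamma/n}\le2$. Updating the model first gives the bound $-1/5+\gamma$. Updating the temperature first gives $\gamma-\gamma\rho/2$, since increasing the model cannot increase $V$. Averaging the two bounds,
$$\mathcal L^+-\mathcal L\le-\tfrac1{10}+52\gamma-\tfrac14\gamma\rho\le-\gamma-\tfrac14\gamma\rho.\tag{16}$$
After a stage that is not a success, updating the temperature first gives
$$\mathcal L^+-\mathcal L\le2\gamma\rho-51\gamma.\tag{17}$$

If $\rho\le25$, both bounds are at most $-\gamma$.

If $\rho>25$, then (13) and Jensen's inequality give $F(y)-\ell(y)\ge\Delta-\tau>24\tau$. By (12), the stage is a success with probability at least $0.9$. The expected change of $\mathcal L$ is then at most $-\gamma+\gamma\rho(-0.9/4+0.2)\le-\gamma$.

So $\mathcal L$ has conditional drift at most $-\gamma$ at every stage of the first loop.

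**Step 3: The first loop ends with a small gap.** Let $\nu$ be the number of stages in that loop, and let $H=4+52\log(2/\tau_*)$. Up to and including time $\nu$, we have $\tau\ge\tau_*/2$. The drift bound and (15) give, for every $k$,
$$\gamma\,\mathbb E\min\{\nu,k\}+n\,\mathbb E\rho_{\min\{\nu,k\}}\le nH.$$
Letting $k\to\infty$ and using Fatou's lemma,
$$\mathbb E\nu\le nH/\gamma=O(n\log(1/\varepsilon)),\qquad\mathbb E\Delta_\nu\le\tau_*H.$$
For small $c_0$ we have $\tau_*H\le\varepsilon/200$. So, except with probability $2/50$, both $\nu\le50nH/\gamma$ and $F^*-z\le\varepsilon/4$ hold.

**Step 4: Extracting a point.** Condition on the history up to $\nu$, and suppose $F^*-z\le\varepsilon/4$. Then $K$ always contains $\{x\in X:F(x)\le F^*+\varepsilon/4\}$, whose volume is at least $(\varepsilon/8)^n\operatorname{vol}X$.

By (F1), a stage with $\ell^+(y)>z+\varepsilon/2$ removes at least a fraction $1/e$ of $K$. There are thus at most $D=e\,n\log(8/\varepsilon)$ such stages.

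Call a stage *bad* if $F(y)>z+\varepsilon$. If a bad stage ends with $\ell^+(y)\le z+\varepsilon/2$, then
$$F(y)-\ell^+(y)>\tfrac12\big(F(y)-z\big)\ge\tfrac12\big(F(y)-\ell(y)\big).$$
By (12), this has conditional probability below $0.1$. The expected number of bad stages is therefore at most $D/0.9$. There are at least $60D$ stages, so the output is bad with probability at most $1/54$.

The final model has $\ell^*\ge z$. The total failure probability is at most $2/50+1/54<0.1$, and each stage takes at most $4/p$ rounds. ∎

## Appendix III: Proof of Theorem 3

### Part (a)

Consider a $T$-round method with success probability at least $0.9$. We use two random families of instances.

**A hard function held by few agents.** Put
$$d=\min\{n,\lfloor1/(4\varepsilon^2)\rfloor\},\qquad m=\lfloor\varepsilon N\sqrt d\rfloor+1\le N.$$
Draw independent uniform signs $s_1,\dots,s_d$. Give $m$ agents the function $f(x)=\max_{j\le d}s_jx_j$, and give the others the zero function. We have $\min_Xf=-1/\sqrt d$ and $m/(N\sqrt d)>\varepsilon$. So an $\varepsilon$-accurate output has $f(y)<0$, which determines all $d$ signs.

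Answer a query at $y$ by inspecting the signs in decreasing order of $|y_j|$, breaking ties by index. Stop at the first $j$ with $s_jy_j\ge0$. Then $f(y)=|y_j|$, and $s_je_j$ is a subgradient. If there is no such $j$, all signs have been inspected, and any maximizing index is used.

Each newly inspected sign ends the scan with probability at least $1/2$. A query therefore inspects at most two new signs in expectation. Signs that were never inspected remain independent and uniform.

Let $q$ be the expected number of queries to $f$, counting identical queries in one round once. All signs are inspected with probability at most $2q/d$. The success probability is then at most $1/2+q/d$, which forces $q\ge0.4d$.

With broadcast queries, $q\le T$. Hence
$$T\ge c\min\{n,\varepsilon^{-2}\}.\tag{18}$$
Even with individual query points, $q\le pmT$. Hence
$$pNT\ge\frac{0.4\,dN}{m}\ge0.2\min\Big\{\frac{\sqrt d}\varepsilon,\,Nd\Big\}\ge c\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt n}\varepsilon,Nn\Big\}.\tag{19}$$

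**A weak signal spread over all agents.** We claim that
$$pNT\ge c\min\{\varepsilon^{-2},N\}.\tag{20}$$
For $N<256$ this follows from (19). Otherwise let $\theta=\max\{4\varepsilon,8/\sqrt N\}\le1/2$. Draw a uniform sign $s$, then independent signs $\xi_i$ with mean $s\theta$. Set $f_i(x)=\xi_ix_1$.

By Chebyshev's inequality, $\frac sN\sum_i\xi_i\ge\theta/2>\varepsilon$ with probability at least $15/16$. In that case an accurate output has $sy_1<0$. So the method identifies $s$ with probability greater than $0.8$.

Wherever it queries, the method learns only the signs of the agents it hears. Their expected number is at most $pNT$. Each contributes $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$ to the relative entropy between the cases $s=1$ and $s=-1$. Pinsker's inequality gives $pNT\ge c/\theta^2$, which proves (20).

Since $N\le Nn$, (19) and (20) together give $pNT\ge cP$. With (18), this proves (a).

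### Part (b)

If $P=Nn$, apply Theorem 2. If $P=N+\sqrt n/\varepsilon$, then $n<\varepsilon^{-2}$, and Theorem 1 applies.

Now let $P=\varepsilon^{-2}$. The vector $\frac1{pN}\sum_{i\in\mathcal C^k}g_i$ is an unbiased subgradient of $F$ with second moment at most $1+1/(pN)$. The projected stochastic subgradient method [6] therefore needs $O((1+\frac1{pN})\varepsilon^{-2})$ rounds. This is $O(R)$ if $pN\le1$ or $n\ge\varepsilon^{-2}$.

In the remaining case covered by (b), $n<\varepsilon^{-2}$ and $N\le\varepsilon^{-2}$. Then $N+\sqrt n/\varepsilon\le2P$, and Theorem 1 applies again.

### Part (c)

The upper bound is Theorem 2. For the lower bound we use the following result of [19]. For $\zeta\le1/(4n)$, a randomized method that finds a $\zeta$-minimizer of every convex $1$-Lipschitz function on $X$ with probability at least $0.8$ needs $\Omega(n\log(1/\zeta))$ first-order queries.

Given such a function $f$, assign $f-f(0)$ to one agent and zero to the others. Simulate a $T$-round method, and abort it if that agent is heard more than $10pT$ times. This uses at most $10pT+1$ queries. With probability at least $0.8$, it minimizes $f$ to accuracy $\zeta=N\varepsilon\le\sqrt\varepsilon/n$.

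Thus $10pT+1\ge cn\log(1/\varepsilon)$. By (20) we also have $pT\ge c$, which absorbs the additive $1$. ∎

## Appendix IV: Proof of Corollary 1

Apply Theorem 1 or Theorem 2 to
$$f_i(\lambda)=\max_{x\in X_i}\big\{-h_i(x)-\lambda^\top(A_ix-b)\big\},\qquad\|\lambda\|\le1.$$
Assumption 1 holds, and a response $x$ supplies the cut in braces. Evaluating at a solution of (2) shows $F^*\ge-h^*$. So, with probability at least $0.9$, the final model satisfies $\ell^*\ge-h^*-\varepsilon$.

Choose $a_i$ as in (4). The constant piece $-1$ lies below the cut of every point of $X_i$, so assign its weight to an arbitrary initial point of $X_i$. Let $x_i\in X_i$ be the resulting convex combination of points. Write $\bar h=\frac1N\sum_ih_i(x_i)$ and $r=\frac1N\sum_iA_ix_i-b$.

Convexity of the $h_i$ gives $\bar a(\lambda)\le-\bar h-\lambda^\top r$ on the unit ball. Minimizing over $\lambda$,
$$\bar h+\|r\|\le-\ell^*\le h^*+\varepsilon.$$
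The multiplier bound gives $\bar h\ge h^*-\|r\|/2$. Hence $\|r\|\le2\varepsilon$. ∎
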